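# Estimation Is Almost as Hard as Learning: Tight Sample Complexity under Sample Selection Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a selection filter must be learned before its bias can be removed? Kher, Lee, Mehrotra, and Zampetakis [KLMZ26] showed that regression under outcome-dependent selection is possible with about $(\text{metric entropy})/R(\varepsilon)^2$ samples. Here $R(\varepsilon)$ is the least distance between censored distributions whose regressors are $\varepsilon$ apart. Their estimator learns the entire censored distribution, which seems wasteful when the target is a single number.

We show that this bound can be improved only by logarithmic factors, already for decision trees and shallow networks. Suppose the noise is Gaussian and the selection probability is a piecewise polynomial of degree $r$ in the outcome, with $k$ unknown pieces. In a wide range of parameters, we prove that $R(\varepsilon)=\Theta((\varepsilon/k)^{2r+1})$ and that the sample complexity is
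$$\Theta\left(\frac{k}{\log k}\cdot\frac1{R(\varepsilon)^2}\right).$$
For decision trees with $k$ leaves this is $\Theta(k^3/(\varepsilon^2\log k))$. For ReLU networks with $k$ neurons and $d$ covariates, the worst-case sample complexity is $\widetilde\Theta(dk^7/\varepsilon^6)$. The lower bounds hold even when the regressor is one of two known constants.

## 1 Introduction

Selection often changes at thresholds, such as tax brackets, eligibility limits, and significance cutoffs. The analyst may know that such thresholds exist without knowing where they lie. Classical corrections [Hec79, Hed92] do not cover this case, since they fix the form of the filter in advance.

Kher, Lee, Mehrotra, and Zampetakis [KLMZ26] instead let the filter range over a concept class, and suggest decision trees and neural networks as examples. They characterize when the regression function is identifiable. They also show that it can be estimated to accuracy $\varepsilon$ from
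$$n=O\left(\frac{\log(\text{covering number of the concept classes})}{R(\varepsilon)^2}\right)\tag{1}$$
samples, where $R$ is the rate function in their estimation condition. They give no matching lower bound.

The numerator of (1) pays for learning the filter, and there are reasons to hope that it can be avoided. The same paper shows that the regressor can be identifiable when the filter is not. Moreover, for unknown truncation, the lower bound of [KTZ19] is only the square root of the filter's VC dimension. So we ask:

> *Can a regression function be estimated from far fewer samples than it takes to learn the distribution of the selected data?*

### 1.1 Our Contributions

**Main Result (Section 4).** We determine the sample complexity, up to constants, for piecewise polynomial filters with $k$ unknown pieces (Theorem 4.1). It is of order $(k/\log k)/R(\varepsilon)^2$. The lower bound applies to deciding between two constant regressors, with every outcome observed with probability between $1/3$ and $2/3$. The matching estimator lets the polynomial coefficients depend arbitrarily on the covariates, and it needs no knowledge of the covariate distribution.

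**Applications (Section 5).** For affine regressors, in the parameter ranges stated there, we obtain the following.

| Selection class | $R(\varepsilon)$ | Sample complexity |
|---|---|---|
| Decision trees with $k$ leaves | $\Theta(\varepsilon/k)$ | $\Theta\big(k^3/(\varepsilon^2\log k)\big)$ |
| $k$ ReLU neurons on the outcome | $\Theta((\varepsilon/k)^3)$ | $\Theta\big(k^7/(\varepsilon^6\log k)\big)$ |
| $k$ ReLU neurons on the outcome and $d$ covariates | $\Theta((\varepsilon/k)^3)$ | $\widetilde\Theta(dk^7/\varepsilon^6)$ |

The first two rows hold for every covariate distribution, and the third for the worst one.

**Comparison to [KLMZ26].** In each row the answer is, up to logarithms, the number of parameters of the filter divided by $R(\varepsilon)^2$. Thus both factors in (1) are needed simultaneously. For step functions, (1) gives $O(k^3\log(k/\varepsilon)/\varepsilon^2)$. We improve this by a factor $\log k\cdot\log(k/\varepsilon)$ and show that no further improvement is possible.

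### 1.2 Related Work

**Parametric Selection Models.** Step-function filters with known cutoffs are a standard model of publication bias [Hed92, AK19]. Song [Son26] recently found the minimax rate for slopes in the fixed-dimensional Heckman model, using a two-point lower bound. Our question concerns the growth of the sample complexity with the size of the filter, and our lower bound uses mixtures over many filters.

**Unknown Truncation and Unrestricted Missingness.** For $\{0,1\}$-valued filters made of $k$ intervals, $\widetilde O(k/\varepsilon+1/\varepsilon^2)$ samples suffice to estimate a Gaussian mean [KTZ19], and regression is possible in polynomial time [KMKC26]. Our results show that fractional selection probabilities make the problem polynomially harder. If the filter is only assumed to be bounded below, the sample complexity is exponential in $1/\varepsilon^2$ [MVBWS24, DKP26, VPHK26].

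**Estimation of Non-Smooth Functionals.** Moment-matching priors and the rate $k/\log k$ are familiar from [LNS99, CL11, VV11, WY16]. Jacod and Reiß [JR14] hide a change of volatility behind the jumps of a Lévy process. The closest statistical problem is location estimation under sparse mean shifts, studied by Kotekal and Gao [KG24]. There the contaminated coordinates are shifted separately. Here every jump of the filter affects a whole interval, and its position is a continuous unknown. We handle this with a Lindeberg-type interpolation (Proposition 4.3). Our estimator adapts the Fourier method of Jin [Jin08] for counting nonzero means (see also [CV19]).

## 2 Preliminaries

*Notation.* We write $\varphi$ for the standard normal density, $d_{\rm TV}$ for total variation distance, and $N_\infty(\mathbb F,\zeta)$ for the least size of a subset of $\mathbb F$ that is a $\zeta$-cover in the supremum norm. The degree $r\ge0$ and the overlap parameter $\eta\in(0,1/3]$ are fixed. Positive constants $c,C$, and those in asymptotic notation, depend only on $r$ and $\eta$.

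We use three classical facts.

**Fact 2.1 (Bernstein's inequality [DL93]).** Every polynomial $P$ of degree at most $m$ satisfies $|P'(0)|\le m\sup_{[-1,1]}|P|$.

**Fact 2.2 (Padé approximation [BG96]).** The polynomials
$$A(z)=\sum_{j=0}^r\frac{(2r-j)!\,r!}{(2r)!\,j!\,(r-j)!}z^j\qquad\text{and}\qquad B(z)=A(-z)$$
satisfy $A(0)=B(0)=1$ and $B(z)e^z-A(z)=O(z^{2r+1})$ as $z\to0$. Hence $\rho(z):=\log(B(z)e^z/A(z))$ satisfies $\rho(0)=0$ and $|\rho'(z)|\le C|z|^{2r}$ near zero.

**Fact 2.3 (Poisson sampling).** Draw a $\mathrm{Poisson}(n_0)$ number of independent copies $Z_j$ of $Z$. The points falling in disjoint sets are independent. For bounded complex-valued $u$,
$$\mathbb E\prod_j(1+u(Z_j))=\exp(n_0\,\mathbb E\,u(Z)).$$

## 3 Model of Regression with Piecewise Polynomial Selection

We use the model of [KLMZ26] with standard Gaussian noise.

**Definition 1 (Sample-selection model).** Fix a distribution $\mathcal D$ on $\mathcal X$, a class $\mathbb F$ of measurable regressors $f:\mathcal X\to[-1,1]$, and a class $\mathbb S$ of measurable selectors $s:\mathcal X\times\mathbb R\to[\eta,1]$. To generate a sample, draw $X\sim\mathcal D$ and an independent $\xi\sim\mathcal N(0,1)$, and set $Y=f(X)+\xi$. The sample is $(X,Y)$ with probability $s(X,Y)$, and $(X,\emptyset)$ otherwise.

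The law of a sample depends on $(f,s)$ only through the *kernel* $s(x,y)\varphi(y-f(x))$. We write $\|f\|_1=\mathbb E_{\mathcal D}|f(X)|$.

**Definition 2 (Piecewise polynomial selectors).** The class $\mathbb S^+_{k,r}$ consists of the selectors such that, for each $x$, the line can be partitioned into at most $k$ intervals on each of which $s(x,\cdot)$ is a polynomial of degree at most $r$. In the subclass $\mathbb S_{k,r}$, the partition does not depend on $x$. In the further subclass $\mathbb S^{\rm out}_{k,r}$, the selector does not depend on $x$ at all. The partition is always unknown.

**Problem 1 (Sample complexity).** Determine $n^\star(\varepsilon)$, the least $n$ for which some estimator achieves $\|\widehat f-f\|_1\le\varepsilon$ with probability at least $2/3$, for all $(f,s)\in\mathbb F\times\mathbb S$.

The estimator may know $\mathcal D$. In this setting, the best rate function in [KLMZ26, Condition 2] is
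$$R(\varepsilon)=\inf\iint\big|s(x,y)\varphi(y-f(x))-s'(x,y)\varphi(y-f'(x))\big|\,dy\,d\mathcal D(x),$$
where the infimum is over $s,s'\in\mathbb S$ and $f,f'\in\mathbb F$ with $\|f-f'\|_1\ge\varepsilon$. Their estimation theorem specializes as follows.

**Theorem 3.1 ([KLMZ26, Theorem 4.3]).** *Let $\varepsilon<\eta/2$ and $R(\varepsilon)\ge R_0$ for some $R_0\in(0,1)$. Let $N_{\mathbb F}$ and $N_{\mathbb S}$ be the covering numbers of $\mathbb F$ in $L_1(\mathcal D)$ and of $\mathbb S$ in $L_1(\mathcal D\otimes\mathcal N(0,2))$, at radius $cR_0$. Then $n^\star(\varepsilon)=O(R_0^{-2}\log(3N_{\mathbb F}N_{\mathbb S}))$.*

Their regularity assumption holds because $\varphi$ is Lipschitz under translations in $L_1$, and $\varphi(y-\alpha)$ is at most three times the $\mathcal N(0,2)$ density when $|\alpha|\le1$.

## 4 Our Results

Throughout, $\varepsilon\in(0,1)$ and
$$\gamma:=(\varepsilon/k)^{2r+1}.$$
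The lower bound involves an integer $G\ge1$, the number of covariate groups. We need $G>1$ only for networks.

**Assumption 1 (Parameter range).** We have $k\ge k_0$, and $\Lambda:=\log(Gk/\varepsilon)$ satisfies $\Lambda\le\min\{k^{1/4},\,c_0/\varepsilon^2\}$. Here $k_0$ is a large constant and $c_0$ is a small one.

For $G=1$, this allows $\varepsilon$ to range from about $\exp(-k^{1/4})$ to $c/\sqrt{\log k}$. An upper limit of this order is unavoidable, because overlap alone lets one estimate a constant regressor from $\exp(O(1/\varepsilon^2))$ samples [MVBWS24].

**Theorem 4.1 (Tight Sample Complexity).** *Let Assumption 1 hold with $G=1$, and let $\mathbb S^{\rm out}_{k,r}\subseteq\mathbb S\subseteq\mathbb S_{k,r}$. Suppose that $\mathbb F$ contains the constants $0$ and $3\varepsilon$, and that $\log N_\infty(\mathbb F,c\gamma)\le\sqrt k$. Then, for every $\mathcal D$,*
$$R(\varepsilon)=\Theta(\gamma)\qquad\text{and}\qquad n^\star(\varepsilon)=\Theta\left(\frac{k}{\gamma^2\log k}\right).$$

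We prove the lower bound in Section 4.1, compute $R$ in Section 4.2, and give the estimator in Section 4.3.

### 4.1 Lower Bound

#### 4.1.1 Technical Overview: Hiding a Drift among Jumps

Shifting a Gaussian by $\theta$ multiplies its density by a constant times $e^{\theta y}$. On an interval of length $1/k$, two polynomial selectors can cancel this factor up to an error of order $\gamma$. This gives a lower bound of only $1/\gamma^2$: the error has the same shape on every interval, so a test can pool the evidence.

To prevent pooling, we multiply each selector by a random step function with $O(1)$ jumps per interval on average. A smooth error is an average of steps, so it can be offset by a difference between the *first* moments of the jump sizes. We make their moments of orders $2,\dots,m$ agree, with $m\approx\log k$. The jumps then have size at most about $m\gamma$, and they go unnoticed while this is below $\sqrt m$ times the sampling error $\sqrt{k/n}$ on an interval. This holds up to $n\approx k/(\gamma^2\log k)$.

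#### 4.1.2 Our Lower Bound

**Theorem 4.2 (Lower Bound).** *Suppose $\mathcal X$ is partitioned into $G$ groups of equal $\mathcal D$-mass and Assumption 1 holds. Let*
$$n\le\frac{c\,Gk}{\gamma^2\log(Gk)}.$$
*For every estimator using $n$ samples, there are a constant $f\in\{0,3\varepsilon\}$ and a selector $s\in\mathbb S^+_{k,r}$ under which $\Pr[\|\widehat f-f\|_1\le\varepsilon]\le9/16$. The selector takes values in $[1/3,2/3]$ and depends on $x$ only through its group.*

*Proof.* **Step 1 (Cells).** Put $\theta=3\varepsilon$, $K=\lfloor k/8\rfloor$, and $m=\lceil\log_2(Gk)\rceil+6$. Choose an integer $T\le C\sqrt\Lambda$ such that
$$\Pr[|\xi|\ge T-1]\le e^{-(4r+3)\Lambda}/64\le\min\{1/(64n),\,\gamma\}.\tag{2}$$
By taking $c_0$ small, we can make $\theta T$ smaller than any given constant.

For each integer $-T\le j<T$, divide $[j,j+1)$ into $\lceil K/(1+|j|)^2\rceil$ equal intervals. This gives at most $2.3K+2T\le3K$ intervals. A *cell* $E$ is the product of a group and one of these intervals $I=[y_I,y_I+\ell)$. There are at most $Gk$ cells.

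Let $p_E$ be the mass of $E$ under $\mathcal P:=\mathcal D\otimes\mathcal N(0,1)$. Let $a_E=C(\theta\ell)^{2r+1}$, with $C$ from Fact 2.2. If $I\subseteq[j,j+1)$, then $\ell\le(1+|j|)^2/K$, and so
$$a_E\le C\gamma(1+|j|)^{4r+2},\qquad p_E\le\frac{C(1+|j|)^2e^{-j^2/4}}{Gk}.\tag{3}$$
In particular, $p_Ea_E^2\le C\gamma^2/(Gk)$. Also $a_E\le C\ell\le C\Lambda/k$ and $m\le C\Lambda$. Assumption 1 and the bound on $n$ therefore give
$$a_Em^2\le1/20\qquad\text{and}\qquad np_Ea_E^2m\le1/36.\tag{4}$$

**Step 2 (Two nearly equal kernels).** For $y\in I$, write $z=\theta(y-y_I)$ and define
$$s_0^\circ(y)=\tfrac12A(z),\qquad s_1^\circ(y)=\tfrac12B(z)\,e^{\theta^2/2-\theta y_I}.$$
Outside $[-T,T)$, set both to $1/2$. Both take values in $[0.4,0.6]$, since $\theta T$ is small. On each cell,
$$s_1^\circ(y)\,\varphi(y-\theta)=s_0^\circ(y)\,e^{\rho(z)}\,\varphi(y).\tag{5}$$
We now express $\rho(z)$ as an average of steps. For $t\in[0,1]$, let
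$$v_t(x,y)=\frac{\theta\ell\,\rho'(\theta\ell t)}{a_E}\,\mathbf 1\{(x,y)\in E,\ y\ge y_I+\ell t\}.$$
Then $|v_t|\le\mathbf 1_E$, and $\rho(z)=a_E\int_0^1v_t\,dt$ on $E$.

**Step 3 (A key proposition).** For a measurable function $q$ with values in $[0,1]$, let $\mathcal B_q$ be the law of $n$ independent pairs $(Z,D)$, where $Z\sim\mathcal P$ and $D\mid Z\sim\mathrm{Bernoulli}(q(Z))$. The following holds for any probability measure $\mathcal P$.

**Proposition 4.3.** *Let $\mathcal P(E)\le p$. Let $(v_t)_{t\in[0,1]}$ be jointly measurable functions with $|v_t|\le\mathbf 1_E$, and put $\bar v=\int_0^1v_t\,dt$. Let $a>0$ and an integer $m\ge1$ satisfy $am^2\le1/20$ and $npa^2m\le1/36$. There are random functions $M_0,M_1$, each of the form*
$$\prod_{j=1}^N(1+J_jv_{t_j}),\qquad N\le m,\quad\mathbb E\,2^N\le2,\quad|J_j|\le am,$$
*such that, for every $[0,1]$-valued $q$ with $q\le2/3$ on $E$,*
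$$d_{\rm TV}\big(\mathbb E\,\mathcal B_{qM_0},\ \mathbb E\,\mathcal B_{q\exp(a\bar v)M_1}\big)\le2^{1-m}.$$

We prove this in Step 5. By (4), it applies to every cell. For $b\in\{0,1\}$, draw the functions $M_{b,E}$ independently across cells, and set
$$s_b=s_b^\circ\prod_EM_{b,E}.$$
Each factor equals $1$ off its cell and lies in $[0.95,1.06]$ on it. Hence $1/3\le s_b\le2/3$.

Within a group, $s_b$ is piecewise polynomial of degree at most $r$. It has at most $3K+2+\sum_EN_E$ pieces, where the sum is over the cells of that group. Markov's inequality gives $\Pr[\sum_EN_E>4K]\le2^{3K-4K}$. Since $7K+2\le k$,
$$\Pr[s_b\notin\mathbb S^+_{k,r}]\le G2^{-K}\le1/32.\tag{6}$$

**Step 4 (Conclusion).** Let $\mathcal C_b$ be the law of $n$ censored samples with regressor $b\theta$, averaged over $s_b$. Setting $s_b$ to zero outside $[-T,T)$ changes $\mathcal C_b$ by at most $1/64$, by (2). After this change, (5) shows that the two kernels are $q_0(x,y)\varphi(y)$ and $q_1(x,y)\varphi(y)$. Here $q_0=q_1=0$ off the cells, and on a cell $E$,
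$$q_0=s_0^\circ M_{0,E},\qquad q_1=s_0^\circ\exp(a_E\bar v)\,M_{1,E}.$$
Both functions take values in $[0,1]$. The censored samples can be generated from $\mathcal B_{q_b}$ by erasing the outcome whenever $D=0$.

Pass from $q_0$ to $q_1$ one cell at a time. At each step, condition on the randomness in the other cells and apply Proposition 4.3. This gives
$$d_{\rm TV}(\mathcal C_0,\mathcal C_1)\le\tfrac2{64}+Gk\cdot2^{1-m}\le\tfrac1{16}.$$
By (6), conditioning both priors on $\mathbb S^+_{k,r}$ raises this distance to at most $1/8$. No output is $\varepsilon$-close to both $0$ and $3\varepsilon$. So the two average success probabilities sum to at most $9/8$, and the theorem follows.

**Step 5 (Proof of Proposition 4.3).** *The jump sizes.* Consider the polynomials of degree at most $m$ on $[-am,am]$, with the supremum norm. By Fact 2.1, the functional $P\mapsto aP'(0)$ has norm at most one. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on this interval, with $|\nu|$ of total mass at most one, such that
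$$\int P\,d\nu=aP'(0)\qquad\text{whenever }\deg P\le m.\tag{7}$$
Let $\nu=\nu_0-\nu_1$ be its Jordan decomposition. Taking $P=1$ shows that $\nu_0$ and $\nu_1$ have the same mass $\lambda$, and $0<\lambda\le1/2$.

Draw $N\in\{0,\dots,m\}$ with probabilities $\pi_N\propto\lambda^N/N!$. This is a Poisson variable conditioned to be at most $m$, so $\mathbb E\,2^N\le e^\lambda\le2$. To form $M_b$, draw all $t_j\sim\mathrm{Unif}[0,1]$ and $J_j\sim\nu_b/\lambda$ independently.

*The effect of one jump.* Fix an event $\mathcal A$ and put $F(q)=\mathcal B_q(\mathcal A)$. This is the expectation of a polynomial in $q(Z_1),\dots,q(Z_n)$, and that formula extends $F$ to all bounded $q$.

Let $q'$ be $[0,1]$-valued with $q'\le3/4$ on $E$. For a fixed $t$, set
$$W_i=v_t(Z_i)\,\frac{D_i-q'(Z_i)}{1-q'(Z_i)}$$
if $Z_i\in E$, and $W_i=0$ otherwise. Under $\mathcal B_{q'}$, the $W_i$ are independent and centered, with $\mathbb EW_i^2\le3p$. Checking the cases $D_i=0$ and $D_i=1$ gives
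$$F\big(q'(1+Jv_t)\big)=\mathbb E_{\mathcal B_{q'}}\Big[\mathbf 1_{\mathcal A}\prod_{i=1}^n(1+JW_i)\Big]=:\sum_{j=0}^nc_j(q',t)\,J^j.$$
Products of the $W_i$ over distinct index sets are orthogonal. By Cauchy–Schwarz,
$$|c_j(q',t)|^2\le\binom nj(3p)^j\le(3enp/j)^j\qquad(j\ge1).$$
In particular, $|ac_1|\le1$. For $j>m$ and $|J|\le am$, we get $|c_jJ^j|\le(3e\,npa^2m)^{j/2}\le2^{-j}$. Together with (7), this yields
$$\left|\,a\,c_1(q',t)-\int F\big(q'(1+Jv_t)\big)\,d\nu(J)\right|\le2^{-m}.\tag{8}$$

*Interpolation.* For $w\in[0,1]$, draw the $J_j$ from $((1-w)\nu_0+w\nu_1)/\lambda$, and define
$$q_{w,N}=q\,e^{wa\bar v}\prod_{j=1}^N(1+J_jv_{t_j}),\qquad U(w)=\sum_{N=0}^m\pi_N\,\mathbb E\,F(q_{w,N}).$$
On $E$ we have $0\le q_{w,N}\le\frac23e^{a+am^2}\le\frac34$, so (8) applies to $q'=q_{w,N}$.

We must bound $|U(1)-U(0)|$. The parameter $w$ enters through the factor $e^{wa\bar v}$ and through the law of each of the $N$ jump sizes, whose derivative is $-\nu/\lambda$. The integrands are smooth in $w$ with bounded derivatives. So, with $t$ an independent uniform variable, the product rule gives
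$$U'(w)=\sum_{N=0}^m\pi_N\,\mathbb E\big[a\,c_1(q_{w,N},t)\big]-\sum_{N=1}^m\frac{N\pi_N}{\lambda}\,\mathbb E\int F\big(q_{w,N-1}(1+Jv_t)\big)\,d\nu(J).$$
Since $N\pi_N/\lambda=\pi_{N-1}$, the terms pair off as in (8), except for the term $N=m$ of the first sum. Hence
$$|U'(w)|\le2^{-m}+\pi_m\le2^{-m}+\lambda^m\le2^{1-m}.$$
Integrating over $w$ and taking the supremum over $\mathcal A$ completes the proof. ∎

### 4.2 The Rate Function

We next show that the cancellation in Step 2 is the best possible. The tool is a test function that annihilates every polynomial selector under one mean and is positive under another.

**Lemma 4.4.** *Let $I\subseteq[0,1]$ be an interval of length $\ell\le1/2$. There are functions $h_{I,\alpha,\alpha'}(y)$, jointly measurable in $\alpha,\alpha'\in[-1,1]$ and $y$, supported on $I$ and bounded by a constant $C_1$, with the following property. For every polynomial $P$ of degree at most $r$ with $P\ge\eta$ on $I$,*
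$$\int h_{I,\alpha,\alpha'}(y)\,P(y)\,\varphi(y-\alpha)\,dy=0,$$
$$\int h_{I,\alpha,\alpha'}(y)\,P(y)\,\varphi(y-\alpha')\,dy\ge e^{-2}\eta\,\ell\,|\ell(\alpha'-\alpha)|^{2r+1}.$$

*Proof.* Let $y_I$ be the left endpoint of $I$. Put $u=(y-y_I)/\ell$ and $\lambda=\ell(\alpha'-\alpha)\in[-1,1]$, and regard $P$ as a polynomial in $u$. If $\lambda=0$, take $h=0$.

Otherwise, let $\Pi_r$ be the space of polynomials of degree at most $r$, and let $\partial=d/du$. On $\Pi_r$,
$$(\partial+\lambda)^{-(r+1)}=\sum_{j=0}^r(-1)^j\binom{r+j}{j}\lambda^{-r-1-j}\partial^j.$$
So the operators $L_\lambda=|\lambda|^{2r+1}(\partial+\lambda)^{-(r+1)}$ are bounded uniformly in $\lambda$. Let $\beta(u)=u^{r+1}(1-u)^{r+1}$. There is a unique $W_\lambda\in\Pi_r$ with
$$\int_0^1\beta W_\lambda Q=\int_0^1L_\lambda Q\qquad\text{for all }Q\in\Pi_r.$$
Its coefficients are uniformly bounded and are continuous in $\lambda\ne0$.

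Define $\psi=(-\partial)^{r+1}(\beta W_\lambda e^{-\lambda u})$, which is uniformly bounded on $[0,1]$. Integrate by parts $r+1$ times. The factor $\beta$ removes all boundary terms, so $\int_0^1\psi P=0$ and
$$\int_0^1\psi Pe^{\lambda u}=\int_0^1\beta W_\lambda\,(\partial+\lambda)^{r+1}P=|\lambda|^{2r+1}\int_0^1P\ge\eta|\lambda|^{2r+1}.$$
Take $h(y)=\psi(u)/\varphi(y-\alpha)$ on $I$. Both claims follow, because
$$\frac{\varphi(y-\alpha')}{\varphi(y-\alpha)}=e^{\lambda u}\,\frac{\varphi(y_I-\alpha')}{\varphi(y_I-\alpha)}$$
and the last ratio is at least $e^{-2}$. ∎

**Proposition 4.5.** *If $\mathbb S\subseteq\mathbb S^+_{k,r}$, then $R(\varepsilon)\ge c\gamma$. Under the hypotheses of Theorem 4.1, also $R(\varepsilon)\le C\gamma$.*

*Proof.* Fix $(f,s)$, $(f',s')$, and $x$. Divide $[0,1]$ into $4k$ intervals of length $\ell$. On at least half of them, both $s(x,\cdot)$ and $s'(x,\cdot)$ are polynomials. By Lemma 4.4, the $L_1$ distance between the two kernels on each such interval is at least $c\ell|\ell(f'(x)-f(x))|^{2r+1}$. Summing over the intervals and applying Jensen's inequality in $x$ gives the first claim.

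For the second, use the pair $(0,s_0^\circ)$ and $(3\varepsilon,s_1^\circ)$ from Step 2. By (2), (3), and (5), their kernels are at distance at most $2\sum_Ep_Ea_E+2\gamma\le C\gamma$. ∎

### 4.3 A Matching Estimator

Divide $[0,1]$ into many more than $k$ intervals, so that most contain no breakpoint. If a candidate regressor is correct, the statistics of Lemma 4.4 have mean zero on most intervals. If it is wrong, they have positive mean on most intervals. We cannot add the statistics, since the few intervals with breakpoints could cancel the rest. We therefore estimate the *fraction* of means that are near zero.

**Theorem 4.6 (Finite-Sample Estimation).** *Let $\mathbb S\subseteq\mathbb S_{k,r}$, $\delta\in(0,1)$, and $H=\log(2N_\infty(\mathbb F,c\gamma)/\delta)$. There is an estimator, not depending on $\mathcal D$, that achieves $\|\widehat f-f\|_1\le\varepsilon$ with probability at least $1-\delta$ from*
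$$n=O\left(\frac1{\gamma^2}\cdot\frac{k+H}{\log(2+k/H)}\right)$$
*samples.*

*Proof.* **Step 1 (Local means).** Divide $[0,1)$ into $K=16k$ intervals of length $\ell=1/K$. Call an interval *clean* if its interior contains no breakpoint of $s$. At least a $15/16$ fraction of them are clean. Put
$$\tau=\tfrac12e^{-2}\eta\,\ell\,(\ell\varepsilon/2)^{2r+1}=\Theta(\gamma/k).$$
Choose $\zeta=c\gamma$ so that $\zeta\le\varepsilon/2$ and $C_1\ell\zeta\le\tau/16$. Let $\mathbb F_\zeta$ be a smallest $\zeta$-cover of $\mathbb F$, and let $g^\star\in\mathbb F_\zeta$ satisfy $\|g^\star-f\|_\infty\le\zeta$.

For $g,g'\in\mathbb F_\zeta$, define $h_I(x,y)=h_{I,g(x),g'(x)}(y)$ and $h_I(x,\emptyset)=0$. Let $\mu_I(g,g')$ be the mean of $h_I$ on one sample. Replacing $f$ by $g^\star$ changes this mean by at most $C_1\ell\zeta$. So Lemma 4.4 and Jensen's inequality give, for every clean $I$,
$$\begin{aligned}|\mu_I(g^\star,g')|&\le\tau/16&&\text{for all }g',\\ \mu_I(g,g^\star)&\ge\tau&&\text{whenever }\|g-f\|_1>\varepsilon.\end{aligned}\tag{9}$$

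**Step 2 (Counting the zero means).** Let $\omega=8/\tau$ and
$$\Psi(z)=\int_{-1}^1(1-|t|)e^{\mathrm itz}\,dt=\left(\frac{\sin(z/2)}{z/2}\right)^2\in[0,1].$$
We have $1-z^2/12\le\Psi(z)\le4/z^2$. Thus $\Psi(\omega\mu_I)\ge47/48$ in the first case of (9), and $\Psi(\omega\mu_I)\le1/16$ in the second.

Set $V=(2+k/H)^{1/2}$ and $n_0=C_1^2\omega^2\ell/\log V$. From a batch of $\mathrm{Poisson}(n_0)$ censored samples $O_j$, form
$$Z_I=\operatorname{Re}\int_{-1}^1(1-|t|)\prod_j\left(1+\frac{\mathrm it\omega\,h_I(O_j)}{n_0}\right)dt.$$
By Fact 2.3, the $Z_I$ are independent and $\mathbb EZ_I=\Psi(\omega\mu_I)$. The same fact, applied to the squared modulus of the product, gives with Jensen's inequality
$$\mathbb EZ_I^2\le\exp\big(\omega^2\,\mathbb Eh_I^2/n_0\big)\le V.$$
Hence clipping $Z_I$ to $[-16V,16V]$ changes its mean by at most $1/16$.

Take $L=\lceil1024(1+2H/k)\rceil$ independent batches. Let $\overline Z(g,g')$ be the average of all $LK$ clipped variables. Accounting for the intervals that are not clean and for the clipping,
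$$\mathbb E\,\overline Z(g^\star,g')\ge\tfrac{15}{16}\cdot\tfrac{47}{48}-\tfrac1{16}>\tfrac34\quad\text{for all }g',$$
$$\mathbb E\,\overline Z(g,g^\star)\le\tfrac3{16}<\tfrac14\quad\text{whenever }\|g-f\|_1>\varepsilon.$$

**Step 3 (The estimator).** Output any $g\in\mathbb F_\zeta$ with $\overline Z(g,g')\ge1/2$ for all $g'\in\mathbb F_\zeta$. By Hoeffding's inequality,
$$\Pr\big[|\overline Z-\mathbb E\overline Z|\ge1/4\big]\le2\exp\big(-LK/(8192V^2)\big)\le2e^{-2H}.$$
With probability at least $1-\delta/2$, no pair $(g,g')$ has such a deviation. In that case $g^\star$ is accepted, and every $g$ with $\|g-f\|_1>\varepsilon$ is rejected.

The total number of samples is $\mathrm{Poisson}(Ln_0)$. By a Chernoff bound, it exceeds $2Ln_0+H$ with probability at most $e^{-H}\le\delta/2$. Finally, $n_0=O(k/(\gamma^2\log V))$, so $2Ln_0+H$ has the stated order. ∎

Theorem 4.1 now follows from Theorem 4.2 with $G=1$, Proposition 4.5, and Theorem 4.6 with $\delta=1/3$.

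**Remark 4.7 (The cost of unknown thresholds).** If the partition is known, one can sum $h_I$ over the clean intervals. This statistic is bounded, and (9) separates its means by $\Omega(\gamma)$. So $O(H/\gamma^2)$ samples suffice. For two candidate regressors, the entire factor $k/\log k$ is therefore due to not knowing the thresholds.

## 5 Implications of Our Results

Let $\mathcal X\subseteq\mathbb R^d$ with $d\ge1$, and let $\mathbb F$ be the class of affine functions bounded by one on $\mathcal X$. It is the unit ball of a normed space of dimension at most $d+1$, so $N_\infty(\mathbb F,\zeta)\le(3/\zeta)^{d+1}$ for $\zeta\le1$.

### 5.1 Decision Trees

**Corollary 5.1.** *Let $\mathbb S$ consist of the axis-aligned decision trees on $(x,y)$ with at most $k$ leaves and labels in $[\eta,1]$. Suppose Assumption 1 holds with $G=1$, and $d\log(k/\varepsilon)\le c\sqrt k$. Then, for every $\mathcal D$,*
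$$n^\star(\varepsilon)=\Theta\left(\frac{k^3}{\varepsilon^2\log k}\right).$$

*Proof.* Such a tree uses at most $k-1$ thresholds on $y$. Conversely, every step function of $y$ with $k$ pieces is such a tree. Hence $\mathbb S^{\rm out}_{k,0}\subseteq\mathbb S\subseteq\mathbb S_{k,0}$, up to values at the thresholds, and Theorem 4.1 applies. ∎

### 5.2 Neural Networks

With sigmoid activations, even identification can fail. For the logistic function $\sigma$,
$$\sigma(\theta y-\theta^2/2)\,\varphi(y)=\sigma(\theta^2/2-\theta y)\,\varphi(y-\theta),$$
which is an instance of a known obstruction [MDG16]. We therefore consider ReLU activations. A *ReLU selector with $k$ neurons* is a function
$$b_0+\sum_{j=1}^ka_j\big(u_jy+\langle w_j,x\rangle+b_j\big)_+,$$
with arbitrary real weights, clipped to $[\eta,1]$.

**Theorem 5.2.** *Let $k$ be sufficiently large, and let $\Lambda=\log(dk/\varepsilon)\le\min\{k^{1/6},c_0/\varepsilon^2\}$.*

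1. *Let $\mathbb S$ consist of the ReLU selectors with $k$ neurons that depend only on $y$. If $d\log(k/\varepsilon)\le c\sqrt k$, then $n^\star(\varepsilon)=\Theta(k^7/(\varepsilon^6\log k))$ for every $\mathcal D$.*
2. *Let $\mathbb S$ consist of all ReLU selectors with $k$ neurons. Then $n^\star(\varepsilon)=O(\Lambda^2\,dk^7/\varepsilon^6)$ for every $\mathcal D$. If $\mathcal D$ is uniform on the standard basis $\mathbf e_1,\dots,\mathbf e_d$, then $n^\star(\varepsilon)=\Omega(\Lambda^{-8}\,dk^7/\varepsilon^6)$.*

*In both cases, $R(\varepsilon)=\Theta((\varepsilon/k)^3)$.*

*Proof.* **Upper bounds.** For fixed $x$, a network has at most $k+1$ affine pieces in $y$, and clipping splits each into at most three. So $\mathbb S\subseteq\mathbb S^+_{3k+3,1}$, and Proposition 4.5 gives $R(\varepsilon)\ge c(\varepsilon/k)^3$. In part 1 we have $\mathbb S\subseteq\mathbb S_{3k+3,1}$, so Theorem 4.6 applies.

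For part 2, ReLU networks of constant depth with $W$ parameters have pseudodimension $O(W\log W)$ [BHLM19]. A $[0,1]$-valued class of pseudodimension $P$ has $L_1$ covers of radius $\zeta$ and size $(C/\zeta)^{O(P)}$ under every distribution [Hau95]. Here $W=O(dk)$, so $\log(N_{\mathbb F}N_{\mathbb S})=O(dk\Lambda^2)$, and Theorem 3.1 gives the bound.

**Lower bounds.** We apply Theorem 4.2 with $r=1$ and with some $k'\le k$ in place of $k$. It then suffices to approximate the hard selector $s$ by a ReLU selector $\tilde s$ with
$$\mathbb E|s(X,Y)-\tilde s(X,Y)|\le1/(100n).\tag{10}$$
This changes the law of the data by at most $1/100$, and $9/16+1/100<2/3$.

By construction, in group $i$ the hard selector has the form
$$\tfrac12+\sum_{j=1}^{k'}\Big(\alpha_{ij}\mathbf 1\{y\ge t_{ij}\}+\beta_{ij}(y-t_{ij})_+\Big),\qquad|t_{ij}|\le k,\quad|\beta_{ij}|<1.$$
Each jump is a limit of two neurons, since for $y\ne t$,
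$$M(y-t)_+-M(y-t-\alpha/M)_+\longrightarrow\alpha\mathbf 1\{y\ge t\}\qquad\text{as }M\to\infty.\tag{11}$$

For part 1, take $G=1$ and $k'=\lfloor k/3\rfloor$, and use three neurons for each $j$. After clipping, dominated convergence gives (10) for large $M$. The same approximation of $s_0^\circ$ and $s_1^\circ$ gives $R(\varepsilon)\le C(\varepsilon/k)^3$ in both parts.

For part 2, take $G=d$, with one group for each basis vector. The neuron $(y-\langle w,x\rangle)_+$ has threshold $w_i$ in group $i$, so thresholds can be chosen separately in each group. Thus two neurons implement (11) for a given $j$ in all groups at once.

The coefficients $\beta_{ij}$ need more care, since the groups share the output weights. Truncate each $\beta_{ij}$ to $\kappa=\lceil C\Lambda\rceil$ binary digits. For every $j$, every $1\le l\le\kappa$, and each sign, add a neuron $\pm2^{-l}(y-\langle w,x\rangle)_+$. Set $w_i=t_{ij}$ if the expansion of $\beta_{ij}$ uses this signed digit, and $w_i=M$ otherwise.

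This uses $k'(2\kappa+2)$ neurons, so we take $k'=\lfloor k/(2\kappa+2)\rfloor\ge ck/\Lambda$. Assumption 1 holds for $k'$ because $\Lambda\le k^{1/6}$. As $M\to\infty$, the network converges almost everywhere to a function within $k2^{-\kappa}(|y|+k)$ of $s$. Clipping does not increase the error. Since $n\le e^{7\Lambda}$, we obtain (10) when $C$ and $M$ are large. Theorem 4.2 now gives
$$n^\star(\varepsilon)\ge\frac{c\,d\,(k')^7}{\varepsilon^6\log(dk')}\ge\frac{c\,dk^7}{\varepsilon^6\Lambda^8}.\qquad∎$$

The exact logarithmic factors in part 2 remain open, as does the dependence on $d$ under Gaussian covariates.
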